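# A Short Proof of the Oracle Inequality for Kernel Machines with Current Status Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** With current status data, one learns only on which side of a random monitoring time the failure time falls. Travis-Lumer and Goldberg proposed a kernel machine that estimates the conditional mean of the failure time from such data, and derived an oracle inequality for it by a covering argument. We obtain their inequality by subtracting two normal equations and applying McDiarmid's inequality once. The covering number and the discretization terms turn out to be unnecessary, and a bound below one can be replaced by its square. The original constants depend on an unspecified interval of predictions. The inequality fails if this interval is too short, and we determine the required length up to a logarithmic factor. We also prove consistency without an entropy condition, for both known and estimated censoring densities.

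## 1 Introduction

The aim of this paper is to give a short proof of the main theorem of Travis-Lumer and Goldberg (2015), henceforth TG. Their Theorem 1 is a finite sample oracle inequality for KM-CSD, a kernel machine for current status data. Such data arise when each subject is inspected once, at a time $C$, and the inspection shows only whether the failure time $T$ has passed. An example is a single blood test for a past infection.

Several methods are available for bounds of this kind. TG adapt the covering argument of Steinwart and Christmann (2008, Section 6.4). They confine the estimator to a ball, replace the ball by a finite net, estimate the discretization errors, and combine Hoeffding's inequality with a union bound. We know of no other proof of their theorem. The same section of Steinwart and Christmann contains a stability argument that avoids nets, but it has a worse dependence on the regularization parameter.

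For uncensored least squares, De Vito et al. (2005) reduced the error to two averages of Hilbert space valued variables, using perturbation formulas for inverse operators; see also Smale and Zhou (2007). Zhang (2003) and Mourtada and Rosasco (2022) gave elementary leave-one-out analyses. These control the expected risk and do not give exponential confidence.

We first view KM-CSD as ridge regression on an unbiased surrogate for $T$. This view is implicit in the closed form in Appendix A of TG. The unbiasedness is a case of an identity that TG take from van der Laan and Robins (1998); see also Lewbel, McFadden and Linton (2011). The two normal equations then express the left side of the oracle inequality *exactly* in terms of the two averages of De Vito et al. A standard use of McDiarmid's inequality (as in Shawe-Taylor and Cristianini, 2004, Chapter 4) completes the proof. No net, union bound, Lipschitz approximation or inverse operator is needed.

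The ingredients are therefore classical. Our contribution is to combine them into a half-page proof that recovers the original constants, strengthens the bound, and closes a gap in the original argument. For consistency we use Zhang's argument and extend it to estimated weights.

Section 2 fixes notation and Section 3 describes the estimator. Section 4 states the results, and Section 5 concludes. Proofs and counterexamples are in the Appendix.

## 2 Preliminaries

The data $D$ are $n$ independent copies of $(Z,C,\Delta)$, where $Z\in\mathcal Z$ is a covariate and $\Delta=\mathbf 1\{T\le C\}$. We work under the assumptions of TG.

- **(A1)** Given $Z$, the times $T$ and $C$ are independent.
- **(A2)** Both times lie in $[0,\tau]$, and $C$ has a conditional density with $g(c|z)\ge 2\kappa>0$ on that interval.
- **(A3)** $\mathcal Z$ is a compact subset of $\mathbb R^d$.
- **(A4)** $\mathcal H$ is the reproducing kernel Hilbert space of a continuous kernel $k$ with $k(z,z)\le1$.

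Write $k_z=k(z,\cdot)$, so that $f(z)=\langle f,k_z\rangle$ and $\|k_z\|\le 1$. In the Hilbert tensor product $\mathcal H\otimes\mathcal H$ we have $f(z)u(z)=\langle k_z\otimes k_z,f\otimes u\rangle$ and $\|f\otimes u\|=\|f\|\|u\|$.

The symbols $P$ and $P_n$ denote population and sample averages. Inside them $f$ stands for $f(Z)$, and a function that depends on the data is held fixed.

The loss is $L(y,s)=(y-s)^2/\tau^2$ and the risk is $R(f)=PL(T,f)$. The Bayes risk $R^*$ is attained at $f^*(Z)=E[T|Z]$. For $\lambda>0$ put

$$A_2(\lambda)=\inf_{f\in\mathcal H}\{\lambda\|f\|^2+R(f)\}-R^*,\qquad \mathcal E(f)=\lambda\|f\|^2+R(f)-R^*-A_2(\lambda).$$

We abbreviate

$$r=\lambda^{-1/2},\qquad \mu=\lambda\tau^2,\qquad M=\frac1{2\kappa}.$$

The only concentration result we use is that of McDiarmid (1989). Let $\Phi$ be a function of $n$ independent variables that changes by at most $c$ when one of them is replaced. Then, for $\theta>0$,

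$$\Pr\big(\Phi>E\Phi+c\sqrt{n\theta/2}\big)\le e^{-\theta}.$$

## 3 Kernel Machines for Current Status Data

### 3.1 Kernel Machines for Uncensored Data

Let $Q$ be the distribution of a covariate and a bounded response $y$. The quadratic functional $\mu\|f\|^2+Q(y-f)^2$ has a unique minimizer $f\in\mathcal H$, the *ridge fit*. It is characterized by the normal equation

$$\mu\langle f,v\rangle=Q[(y-f)v]\qquad\text{for all }v\in\mathcal H.\tag{1}$$

Taking $v=f$ and using $(y-f)f\le y^2/4$ gives

$$\mu\|f\|^2\le Qy^2/4.\tag{2}$$

Let $f_P$ be the population ridge fit to $T$. It attains the infimum in $A_2(\lambda)$. By (2), and by expanding the square and using (1),

$$\|f_P\|\le r/2,\qquad \tau^2\mathcal E(f_P+u)=\mu\|u\|^2+Pu^2\quad(u\in\mathcal H).\tag{3}$$

### 3.2 Equality Between Conditional Means

Define the surrogate response $Y=(1-\Delta)/g(C|Z)$. Then $0\le Y\le M$, and (A1) and (A2) give

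$$E[Y|Z,T]=\int_0^\tau\mathbf 1\{c<T\}\,dc=T.$$

Hence $f_P$ also satisfies (1) with $Q=P$ and $y=Y$.

### 3.3 The Decision Function

With the normalized loss used in the theory of TG, the KM-CSD decision function $f_D$ minimizes

$$\lambda\|f\|^2+\tau^{-2}P_n\big[2Y(C-f)+f^2\big].$$

The expression in brackets differs from $(Y-f)^2$ by a term free of $f$. So $f_D$ is the empirical ridge fit to $Y$, and (2) gives

$$\lambda\|f_D\|^2\le(4\kappa\tau)^{-2}.\tag{4}$$

When $g$ is replaced by an estimate $\hat g$, we write $\hat Y$ and $\hat f_D$ for the resulting surrogate and decision function.

## 4 Theoretical Results

The constants of TG are attached to an interval $[-S,S]$ of predictions. Let $\ell(y,s)=2(y-s)/\tau^2$. On $[0,\tau]\times[-S,S]$, let $c_L$ and $c_l$ be Lipschitz constants in $s$ of $L$ and $\ell$, and let $B_1$ be an upper bound for $\ell$. The smallest admissible values are

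$$c_L=B_1=2(S+\tau)/\tau^2,\qquad c_l=2/\tau^2.\tag{5}$$

Put $B=B_1/(2\kappa)+c_L\lambda^{-1/2}+1$. Let $N_\varepsilon$ be the $\varepsilon$-covering number of $\{f\in\mathcal H:\|f\|\le\lambda^{-1/2}\}$ in the supremum norm. For $\theta>0$ define

$$\delta=\sqrt{\frac{2\log2+2\theta}{n}},\qquad \rho=\frac{2r(M+r)}{\tau^2}\,\delta .$$

### 4.1 Case I: The Censoring Density $g$ is Known

Inequality (6) below is the conclusion of Theorem 1 of TG.

**Theorem 1.** *Suppose (A1)–(A4), and fix $\lambda>0$, $n\ge1$ and $\theta>0$. There is an event of probability at least $1-e^{-\theta}$ on which, for every $\varepsilon>0$,*

$$\mathcal E(f_D)\le B\sqrt{\frac{2\log(2N_\varepsilon)+2\theta}{n}}+\frac{2c_l\varepsilon}{\kappa}+4c_L\varepsilon\tag{6}$$

*in each of the following cases:*

- *(a) $S\ge\lambda^{-1/2}\max\{1,(4\kappa\tau)^{-2}\}$;*
- *(b) $S\ge\lambda^{-1/2}$ and $\|f_D\|\le\lambda^{-1/2}$;*
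- *(c) $S\ge\lambda^{-1/2}$ and the right side of (6) is at most $1$.*

*On the same event, with no condition on $S$,*

$$\mathcal E(f_D)\le\rho\max\{1,\lambda\|f_D\|^2\},\qquad\text{and}\qquad \mathcal E(f_D)\le\rho^2\ \text{ if }\rho\le1.\tag{7}$$

Appendix A.1 contains the proof.

**Remark 1.** TG do not specify $S$, and the three cases make their statement precise.

Case (a) gives (6) for all $n,\lambda,\theta,\varepsilon$ with no condition on the sample. When $4\kappa\tau\ge1$, as for uniform monitoring times, it asks only that $S\ge\lambda^{-1/2}$.

Case (b) is the setting of the original proof. That proof applies the constants on the ball of radius $\lambda^{-1/2}$ and takes $f_D$ to lie in this ball. However, the norm bound is derived there for the nonnegative loss $L$, and it can fail for the signed loss that defines $f_D$.

Case (c) removes the norm bound whenever (6) is informative, since the zero function already has $\mathcal E(0)\le1$.

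Some condition on $S$ is necessary. Example 1 in Appendix B shows that (6) can fail when $S=\lambda^{-1/2}$, and also when the constants are held fixed as $\lambda\to0$. It also shows that the threshold in (a) is optimal up to a factor of order $\sqrt{\log(1/(\kappa\tau))}$.

We turn to consistency. Let $\mathcal P$ be the class of distributions satisfying (A1) and (A2). A method is $\mathcal P$-universally consistent if its risk tends to $R^*$ in probability for every member of $\mathcal P$. As in TG, we add one assumption.

- **(A5)** $\mathcal H$ is dense in $C(\mathcal Z)$.

Then $\mathcal H$ is dense in $L^2(P_Z)$, so $A_2(\lambda)\to0$ as $\lambda\to0$. Thus (7) already gives consistency when $\lambda_n\to0$ and $n\lambda_n^2\to\infty$. Applying the argument of Zhang (2003) to the surrogate gives more.

**Proposition 1.** *Suppose (A1)–(A4), and let $\nu=n\lambda\tau^2$. Then*

$$E\,R(f_D)-R^*\le A_2(\lambda)+\frac1{2\kappa\tau}\Big(\frac2\nu+\frac1{\nu^2}\Big).$$

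*If also (A5) holds, $\lambda_n\to0$ and $n\lambda_n\to\infty$, then KM-CSD is $\mathcal P$-universally consistent.*

See Appendix A.2 for the proof. The proposition contains Corollary 1 of TG, which assumes an entropy bound of order $\varepsilon^{-2p}$ and $n\lambda_n^{1+p}\to\infty$. An earlier version of their preprint asserted consistency under $n\lambda_n\to\infty$, but deduced it from (6), whose right side need not then tend to zero.

If $A_2(\lambda)\le c\lambda^\gamma$, the choice $\lambda_n=n^{-1/(1+\gamma)}$ and Markov's inequality give the learning rate $n^{-\gamma/(1+\gamma)}$. This is faster than the rate $n^{-\gamma/((1+p)(2\gamma+1))}$ in Theorem 3(i) of TG.

### 4.2 Case II: The Censoring Density $g$ is Unknown

The same proof applies to any estimate of $g$, including one computed from $D$.

**Theorem 2.** *Suppose (A1)–(A4) and $\hat g\ge\kappa$. Put*

$$e_n=\frac1n\sum_{i=1}^n|\hat g(C_i|Z_i)-g(C_i|Z_i)|,\qquad \eta=\frac{B_1e_n}{2\kappa^2},\qquad \hat\rho=\rho+\frac{3re_n}{4\kappa^2\tau^2}.$$

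*Then Theorem 1 holds for $\hat f_D$, with $\eta$ added to the right side of (6), with $\hat\rho$ in place of $\rho$, and with $(2\kappa\tau)^{-2}$ in place of $(4\kappa\tau)^{-2}$.*

This is proved in Appendix A.3.

**Remark 2.** Inserting any bound on $e_n$ that holds with probability $1-e^{-\theta}$ gives an inequality of the form of Theorem 2 of TG, with confidence $1-2e^{-\theta}$. We do not use the particular bound in their Lemma 1. It assumes that $g$ is Hölder continuous on $\mathbb R$, whereas (A2) forces jumps at $0$ and $\tau$. If smoothness is required only on $[0,\tau]$, the resulting inequality is false; see Example 2.

The consistency statement in Corollary 2 of TG does hold, with the usual bandwidth conditions. It needs neither smoothness nor an entropy bound.

**Proposition 2.** *Suppose (A1)–(A5), that $C$ is independent of $Z$, and that $g\le g_{\max}<\infty$. Let $K:\mathbb R\to\mathbb R$ be integrable and square integrable with $\int K=1$, and put*

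$$\hat g(c)=\max\Big\{\kappa,\ \frac1{nh}\sum_{i=1}^nK\Big(\frac{C_i-c}h\Big)\Big\}.$$

*If $\lambda\to0$, $h\to0$, $n\lambda\to\infty$ and $nh\to\infty$, then $E\,R(\hat f_D)\to R^*$. In particular, $R(\hat f_D)\to R^*$ in probability.*

The truncation at $\kappa$ is inactive under the assumption of TG that the density estimate is at least $\kappa$. Appendix A.4 gives the proof.

## 5 Concluding Remarks

For the quadratic loss, the regularized excess risk is a squared Hilbert norm, and the normal equations compute it exactly. This is why the oracle inequality needs no discretization. Censoring enters only through the facts $0\le Y\le M$ and $E[Y|Z]=E[T|Z]$, so the proof applies to any observation scheme with such a surrogate.

We have not derived learning rates for an estimated density. We also leave open whether constants independent of $\lambda$ suffice in (6) when its right side is at most one.

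## Appendix

## A Proofs

### A.1 Proof of Theorem 1

Let $u=f_D-f_P$ and $q=\max\{1,\|f_D\|/r\}$, and define

$$\Phi=\big\|(P_n-P)[Yk_Z]\big\|+r\,\big\|(P_n-P)[k_Z\otimes k_Z]\big\|.$$

*The identity.* Subtract the normal equations (1) for $f_D$ and $f_P$, both with response $Y$ and $v=u$. By (3) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\tau^2\mathcal E(f_D)=\mu\|u\|^2+Pu^2&=(P_n-P)\big[(Y-f_D)u\big]\\&=\big\langle(P_n-P)[Yk_Z],u\big\rangle-\big\langle(P_n-P)[k_Z\otimes k_Z],f_D\otimes u\big\rangle\\&\le\Phi\,q\,\|u\|.\end{aligned}\tag{8}$$

*Concentration.* If $W$ is a Hilbert space valued function of one observation, independence gives $E\|(P_n-P)W\|^2\le P\|W\|^2/n$. Hence $E\Phi\le(M+r)/\sqrt n$. Replacing one observation changes $\Phi$ by at most $2(M+r)/n$. By McDiarmid's inequality, with probability at least $1-e^{-\theta}$,

$$\Phi\le(M+r)\frac{1+\sqrt{2\theta}}{\sqrt n}\le\frac43(M+r)\delta=\frac{2\tau^2\rho}{3r}.\tag{9}$$

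The second inequality is Cauchy–Schwarz, since $1+1/(2\log2)<16/9$.

*Conclusion.* Put $t=\|u\|/r$. On the event (9), relation (8) gives

$$t^2\le\mathcal E(f_D)\le\tfrac23\rho\,q\,t.\tag{10}$$

Since $\|f_P\|\le r/2$, we have $t\le q+\frac12\le\frac32q$. Therefore $\mathcal E(f_D)\le\rho q^2$.

Now let $\rho\le1$. By (10), $t\le\frac23\rho q$, so $q\le\max\{1,t+\frac12\}\le\frac23q+\frac12$. Thus $q\le\frac32$ and $t\le\rho$, and (10) gives $\mathcal E(f_D)\le\rho^2$. This proves (7).

By (5), the right side of (6) is at least $B\delta\ge\rho S/r$. We have $q^2\le S/r$ in case (a), by (4), and in case (b), where $q=1$. In case (c) we have $\rho^2\le\rho\le\rho S/r\le1$. So (7) implies (6) in all three cases. ∎

### A.2 Proof of Proposition 1

The following is the leave-one-out bound of Zhang (2003), in the form we need.

**Lemma 1.** *Let $(Z_j,y_j)$, $0\le j\le n$, be exchangeable pairs with bounded responses. Let $f_i$ be the empirical ridge fit to the $n$ pairs with $j\ne i$, and let $\nu=n\mu$. Then*

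$$E(y_0-f_0(Z_0))^2\le(1+1/\nu)^2\big[\mu\|f_P\|^2+E(y_0-f_P(Z_0))^2\big].$$

*Proof.* Let $F$ minimize $J(f)=\nu\|f\|^2+\sum_{j=0}^n(y_j-f(Z_j))^2$. Put $d_i=y_i-F(Z_i)$ and $v=F-f_i$. Subtracting the normal equations of $F$ and $f_i$ gives

$$\nu\|v\|^2+\sum_{j\ne i}v(Z_j)^2=d_iv(Z_i)\le|d_i|\,\|v\|.$$

Hence $|v(Z_i)|\le\|v\|\le|d_i|/\nu$, and so $|y_i-f_i(Z_i)|\le(1+1/\nu)|d_i|$. Square and sum over $i$, and use $\sum_id_i^2\le J(F)\le J(f_P)$. Taking expectations and dividing by $n+1$ gives the claim, by exchangeability. ∎

Let $\sigma^2=P(Y-f^*)^2$. Since $E[Y|Z]=f^*(Z)$,

$$P(Y-f)^2=\sigma^2+\tau^2(R(f)-R^*).\tag{11}$$

Therefore

$$V_\lambda:=\mu\|f_P\|^2+P(Y-f_P)^2=\sigma^2+\tau^2A_2(\lambda).$$

Comparing $f_P$ with the zero function gives $V_\lambda\le PY^2\le M\tau$. Lemma 1 with $y_j=Y_j$ has $f_0=f_D$, and yields

$$\sigma^2+\tau^2(E\,R(f_D)-R^*)\le(1+1/\nu)^2V_\lambda\le\sigma^2+\tau^2A_2(\lambda)+(2/\nu+1/\nu^2)M\tau.$$

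This is the stated bound. Consistency follows by Markov's inequality. ∎

### A.3 Proof of Theorem 2

Repeat Appendix A.1 with $\hat f_D$ in place of $f_D$ and the same $\Phi$. The identity in (8) gains the term

$$P_n[(\hat Y-Y)u]\le\frac{e_n}{2\kappa^2}\|u\|.$$

As $q\ge1$, (10) holds with $\hat\rho$ in place of $\rho$, and so does (7). Since $0\le\hat Y\le1/\kappa$, (2) gives $\lambda\|\hat f_D\|^2\le(2\kappa\tau)^{-2}$. Finally, (5) gives $B\delta+\eta\ge\hat\rho S/r$, and the three cases follow as before. ∎

### A.4 Proof of Proposition 2

Add an independent observation with index $0$. Define $\tilde g$ by the formula for $\hat g$, with the sum extended to $0\le i\le n$ and the factor $1/(nh)$ unchanged. Put $y_j=(1-\Delta_j)/\tilde g(C_j)$. The pairs $(Z_j,y_j)$ are exchangeable. Write $|X|_2=(EX^2)^{1/2}$ and $D_1=g_{\max}\int K^2$.

First, $a_n:=|y_0-Y_0|_2\to0$. Given $C_0=c$, the untruncated value of $\tilde g(C_0)$ has variance at most $D_1/(nh)$ and mean

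$$\frac{K(0)}{nh}+\int K(x)g(c+hx)\,dx.$$

The integral converges to $g$ in $L^1(\mathbb R)$, by continuity of translation in $L^1$ and dominated convergence. Since $2\kappa\le g\le g_{\max}$ on $[0,\tau]$, it follows that $\tilde g(C_0)-g(C_0)\to0$ in probability. Now

$$|y_0-Y_0|\le\min\Big\{\frac1\kappa,\frac{|\tilde g(C_0)-g(C_0)|}{2\kappa^2}\Big\},$$

so $a_n\to0$ by bounded convergence.

Second, $b_n:=|f_0(Z_0)-\hat f_D(Z_0)|_2\to0$, where $f_0$ is as in Lemma 1. By linearity of (1), $f_0-\hat f_D$ is the ridge fit to the responses $y_j-\hat Y_j$, $1\le j\le n$. These satisfy

$$|y_j-\hat Y_j|\le\frac{|K((C_0-C_j)/h)|}{\kappa^2nh},\qquad E(y_j-\hat Y_j)^2\le\frac{D_1}{\kappa^4n^2h}.$$

By (2), $b_n^2\le E\|f_0-\hat f_D\|^2\le D_1/(4\kappa^4\nu nh)\to0$.

Lemma 1 and the triangle inequality now give

$$|Y_0-\hat f_D(Z_0)|_2\le a_n+b_n+(1+1/\nu)\big(\sqrt{V_\lambda}+a_n\big)\longrightarrow\sigma.$$

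By (11), $E\,R(\hat f_D)\to R^*$. ∎

## B Counterexamples

**Example 1 (the size of $S$).** Take $\tau=1$, $T\equiv1$, $n=1$ and $\mathcal Z=[0,1]$. Let $k(z,z')=zz'$, so that $\mathcal H$ consists of the functions $z\mapsto wz$, with norm $|w|$. Fix $M\ge1$ and let $r\ge4$. Let $Z$ be uniform on $\{1/r,1\}$. Let $C$ be independent of $Z$, with density $1/M$ on $[0,\frac12]$ and $2-1/M$ on $(\frac12,1]$.

The slope of $f_P$ is $EZ/(EZ^2+\lambda)\le2$. With probability at least $1/(4M)$ we have $Z_1=1/r$ and $Y_1=M$. In that case $f_D$ has slope $Mr/2$, and (3) gives, as $r\to\infty$,

$$\mathcal E(f_D)\ge\tfrac12(Mr/2-2)^2=M^2r^2/8+O(r).$$

Choose $\theta=\log(8M)$, so that this event has probability greater than $e^{-\theta}$ and $\delta=\sqrt{2\log(16M)}$. Choose $\varepsilon=2r$, so that $N_\varepsilon=1$.

If $c_L$, $c_l$ and $B_1$ are held fixed, the right side of (6) is $O(r)$, and (6) fails for large $r$. If $S=sr$ with $s$ fixed and the constants are those in (5), the right side is $s(2\delta+16)r^2+O(r)$. So (6) fails for large $r$ whenever

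$$s<\frac{M^2}{16\sqrt{2\log(16M)}+128}.$$

This includes $s=1$ with $M=20$. By comparison, Theorem 1(a) requires $s\ge\max\{1,M^2/4\}$.

**Example 2 (boundary bias).** Take $\tau=\lambda=1$, $k\equiv1$, $T\equiv1$, and $C$ uniform on $[0,1]$. Estimate $g$ with the standard Gaussian kernel and $h=1$. Then $0.24<\hat g<0.4$ on $[0,1]$, so $\kappa=0.2$ is admissible. Almost surely every $\hat Y_i$ exceeds $5/2$. Hence $\hat f_D>5/4$ while $f_P=1/2$, and $\mathcal E(\hat f_D)>9/8$ for every $n$.

As $n\to\infty$, the bound in Theorem 2 of TG tends to a quantity of order $\varepsilon+\mathcal L$, where $\mathcal L$ is the Hölder constant of $g$. On $[0,1]$ the density is constant, so both $\varepsilon$ and $\mathcal L$ could be taken arbitrarily small. That bound therefore fails if smoothness is imposed only on $[0,\tau]$.
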